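\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\argmin}{\operatornamewithlimits{\arg \min}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bbE}{{\mathbb{E}}}
\newcommand{\bbP}{{\mathbb{P}}}
\newcommand{\bbR}{{\mathbb{R}}}
\newcommand{\bc}{{\mathbf{c}}}
\newcommand{\bu}{{\mathbf{u}}}
\newcommand{\bx}{{\mathbf{x}}}
\newcommand{\bI}{{\boldsymbol I}}
\newcommand{\bK}{{\boldsymbol K}}
\newcommand{\bom}{{\boldsymbol \omega}}
\newcommand{\calC}{{\mathcal{C}}}
\newcommand{\calD}{{\mathcal{D}}}
\newcommand{\calE}{{\mathcal{E}}}
\newcommand{\calH}{{\mathcal{H}}}
\newcommand{\calW}{{\mathcal{W}}}
\newcommand{\calX}{{\mathcal{X}}}
\newcommand{\tO}{{\widetilde{O}}}
\newcommand{\ba}{{\bar{\alpha}}}

\begin{document}
\title{Local Optimizers of Acquisition Functions Attain Near-Optimal Regret in Bayesian Optimization}
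\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local Optimizers Attain Near-Optimal Regret}
\institute{}
\maketitle

\begin{abstract}
Bayesian optimization chooses each query by maximizing an acquisition function.
Its theory usually assumes a global maximizer, while implementations run a local method from a few initial points.
Kim and Choi bounded the resulting regret difference in terms of the unknown probability that the local method finds the global maximizer.
We remove this quantity from the analysis.
We consider GP-UCB and a scaled EI, with a squared exponential kernel or a Mat\'ern kernel of smoothness $\nu>2$, and an objective in the kernel's Hilbert space.
The local method may return any approximate local maximizer that is no worse than its initial points.
For a Morse objective and $N$ random initial points, the probability of losing $\epsilon$ or more, averaged over $T$ rounds, is at most $(1-p)^N+\tO(1)/(\epsilon^2T)$, where $p>0$ depends only on the objective.
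If the previous query is also an initial point, one random initial point gives cumulative regret $\tO(\sqrt T)$ in every dimension, provided that the global minimizers are nondegenerate.
This order is optimal up to logarithms.
\end{abstract}

\section{Introduction}

Bayesian optimization is a method for solving
\begin{equation}
\bx^\dagger\in\argmin_{\bx\in\calX}f(\bx)
\end{equation}
when $f$ can be accessed only through costly and noisy evaluations.
Every round fits a Gaussian process to the data and evaluates $f$ at a maximizer of an acquisition function, such as expected improvement (EI)~\cite{Mockus} or the Gaussian process upper confidence bound (GP-UCB)~\cite{Srinivas}.
Acquisition functions have many local maxima, so the point that is actually evaluated is usually the output of a multi-started local method.

Kim and Choi~\cite{KimChoi} asked how much is lost in this way.
Let $r_{t,g}$ and $r_{t,m}$ be the regrets, at round $t$, of the global optimizer and of a local optimizer with $N$ initial points.
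Their main theorem states that
\begin{equation}
\bbP\big(|r_{t,g}-r_{t,m}|\geq\epsilon_2\epsilon_3\big)\leq\frac{\gamma}{\epsilon_3}(1-\beta_g)^N+\frac{M}{\epsilon_2},
\label{eqn:kc}
\end{equation}
where $\gamma$ is the diameter of $\calX$, $M$ is the Lipschitz constant of $f$, and $\beta_g$ is the probability that one local search ends at the global maximizer of the acquisition function.
The number $\beta_g$ changes with the data, and no quantitative lower bound on it is given.
Hence \eqref{eqn:kc} yields neither a sufficient number of initial points nor a convergence rate.

We show that the local method does not have to find the global maximizer.
The second-order condition at a local maximum of the acquisition function limits the posterior uncertainty about the gradient of $f$.
This forces the queries toward the critical points of $f$, whichever local maxima are returned.
The initial points are then needed only to exclude the suboptimal critical values of $f$, and this task does not become harder over time.
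Our contributions are as follows.
\begin{itemize}
\item Local optimizers approach the critical points of $f$ at a rate whose exponent does not depend on the dimension (Theorem~\ref{thm:first}).
\item The regret difference of a multi-started local optimizer obeys a bound in which $\beta_g$ is replaced by a constant of the objective, and the remaining term vanishes as the horizon grows (Theorem~\ref{thm:second}).
\item Either $O(\log T)$ random initial points, or one random initial point together with the previous query, give cumulative regret $\tO(\sqrt T)$ when the global minimizers are nondegenerate (Theorem~\ref{thm:third}).
\end{itemize}

\section{Background}

In this section we fix the model, define the three kinds of optimizers, and review earlier work on inexact maximization.

\subsection{Bayesian Optimization}

The domain $\calX\subset\bbR^d$ is a compact box with nonempty interior, and $\vol$ is the uniform probability measure on it.
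The kernel $k$ is a squared exponential (SE) kernel or a Mat\'ern kernel with $\nu>2$, with a fixed lengthscale and $k(\bx,\bx)=1$.
This includes the Mat\'ern $5/2$ kernel.
Its reproducing kernel Hilbert space on $\bbR^d$ is $\calH$, with norm $\|\cdot\|$.
We assume that $f\in\calH$ and $\|f\|\leq B$ for a known $B\geq1$.
An evaluation at $\bx$ returns $f(\bx)$ plus noise that is $\sigma_n$-sub-Gaussian given the past and the query.

The horizon is $T$, and $L=\log T$.
The data collected before round $t$ are $\calD_{t-1}$, with $\calD_0=\emptyset$.
Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance given $\calD_{t-1}$, computed with prior mean zero and noise parameter $\lambda$.
We choose $\lambda$ and a confidence radius $b$ as follows:
\begin{align}
\text{SE:}&\quad\lambda>0\text{ fixed},\qquad b=B+\sigma_n\sqrt{(\bar\Gamma+2L)/\lambda},\label{eqn:par_se}\\
\text{Mat\'ern:}&\quad\lambda=L^{d+6},\qquad b=B+1.\label{eqn:par_mat}
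\end{align}
Here $\bar\Gamma$ is the maximum of $\log\det(\bI+\bK/\lambda)$ over kernel matrices $\bK$ of $2T$ points of $\calX$.
For the SE kernel, $\bar\Gamma=O(L^{d+1})$~\cite[Theorem~5]{Srinivas}.
The acquisition function $a_t$ is one of
\begin{align}
\text{GP-UCB:}&\quad a_t(\bx)=-\mu_t(\bx)+b\,\sigma_t(\bx),\\
\text{EI:}&\quad a_t(\bx)=\bbE\big[(\xi_t-\mu_t(\bx)-4b\,\sigma_t(\bx)Z)_+\big].
\end{align}
The expectation is over a standard normal variable $Z$, with density $\phi$ and distribution function $\Phi$.
We set $\xi_1=0$.
For $t\geq2$ we set $\xi_t=\mu_t(\bx_t^\ddagger)$, where the incumbent $\bx_t^\ddagger$ minimizes $\mu_t$ over the earlier queries.
Scaled versions of EI with a posterior-mean incumbent were studied, under exact maximization, in~\cite{WangFreitas,TranThe}.
We write $z_t(\bx)=(\xi_t-\mu_t(\bx))/(4b\,\sigma_t(\bx))$.

A coordinate is \emph{free} at $\bx\in\calX$ if it lies strictly between its two bounds.
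Let $F(\bx)$ be the span of the free coordinate directions, and let $\nabla_{\calX}h(\bx)$ be the projection of $\nabla h(\bx)$ onto $F(\bx)$.
In the interior of $\calX$ this is the usual gradient.

\begin{definition}[Global optimizer]
A global optimizer $\bx_{t,g}$ is a maximizer of $a_t$ over $\calX$.
\end{definition}

\begin{definition}[Local optimizer]
\label{def:local}
A point $\bx\in\calX$ is a local optimizer at round $t$ if every unit vector $\bu\in F(\bx)$ satisfies
\begin{equation}
|\partial_{\bu}a_t(\bx)|\leq\vartheta\sqrt{\sigma_t(\bx)}\quad\text{and}\quad\partial_{\bu}^2a_t(\bx)\leq\vartheta,
\label{eqn:local}
\end{equation}
where $\vartheta=1$ for GP-UCB and $\vartheta=\Phi(z_t(\bx))$ for EI.
For EI and $t\geq2$ we also require $a_t(\bx)\geq a_t(\bx_t^\ddagger)$.
\end{definition}

Every local maximizer of $a_t$ on $\calX$ satisfies \eqref{eqn:local}, so the right-hand sides are only stopping tolerances.
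The extra requirement for EI is met by using the incumbent as one more initial point.
A global optimizer is in particular a local optimizer.

\begin{definition}[Multi-started local optimizer]
At round $t$, draw $N$ initial points independently and uniformly from $\calX$, independently of the past.
Other initial points may be added.
A multi-started local optimizer $\bx_{t,m}$ is any local optimizer such that $a_t(\bx_{t,m})\geq a_t(\bx')$ for every initial point $\bx'$.
It is \emph{warm-started} if $\bx_{t-1,m}$ is an initial point for all $t\geq2$.
\end{definition}

One may run an ascent method from every initial point and keep the best output, or run it once from the best initial point.
We assume nothing about which local optimizer is returned.

A \emph{run} evaluates one local optimizer $\bx_t$ in each round.
A \emph{paired run} also evaluates $\bx_{t,g}$, with both points chosen from $\calD_{t-1}$.
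Our theorems hold for both kinds of runs.

\begin{definition}[Regret and regret difference]
Let $r(\bx)=f(\bx)-f(\bx^\dagger)$, which lies in $[0,2B]$.
Put $r_{t,g}=r(\bx_{t,g})$, $r_{t,m}=r(\bx_{t,m})$, and $R_T=\sum_{t\leq T}r(\bx_t)$.
As in~\cite{KimChoi}, the regret difference is $|r_{t,g}-r_{t,m}|$.
\end{definition}

The loss $r_{t,m}-r_{t,g}$ caused by local optimization is always at most $r_{t,m}$.
Pairing is used only to bound the difference in the other direction.

\begin{definition}[Critical point]
Let $G(\bx)=\|\nabla_{\calX}f(\bx)\|_2$.
A point $\bc\in\calX$ is critical if $G(\bc)=0$.
It is nondegenerate if, in addition, the Hessian of $f$ at $\bc$ in the free coordinates is nonsingular and $\partial_jf(\bc)\neq0$ for every other coordinate $j$.
The function $f$ is Morse if all its critical points are nondegenerate.
\end{definition}

The Morse condition is generic.
By Sard's theorem, applied on each face of $\calX$, it holds after adding almost any linear function to $f$.

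\subsection{Maximization of Acquisition Functions}

Gradient methods for acquisition functions are studied in~\cite{Wilson}.
Regret bounds for inexact maximization typically assume that the returned acquisition value is close to the global maximum.
The error may be additive~\cite{Kandasamy,Liu} or multiplicative~\cite{KimLiuChen}.
A local method gives no such assurance.
Bloor et al.~\cite{Bloor} replace maximization by exact sampling from a Boltzmann distribution, which is again a global operation.

The closest guarantee for a concrete solver is due to Kim, Liu, and Chen~\cite{KimLiuChen}.
They maximize GP-UCB over $t$ uniform points at round $t$ and prove
\begin{equation}
R_T=O(\bar\Gamma\sqrt T)+\tO(T^{1-1/d}).
\label{eqn:klc}
\end{equation}
Their solver performs no local search.

Local Bayesian optimization~\cite{Wu,vonRohr} is a different family of algorithms.
It spends batches of queries on estimating $\nabla f$ and then takes a descent step.
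Its guarantees concern the iterates and a local minimum.
Ours concern all the queries of GP-UCB and EI, and the global minimum.

For exact GP-UCB and an objective drawn from the prior, Iwazaki~\cite{Iwazaki} obtained regret $\tO(\sqrt T)$ for sufficiently smooth Mat\'ern kernels by bounding the information gain in shells around the optimum.
We borrow this decomposition in Lemma~\ref{lem:gain}.
There, however, the concentration of the queries has to be derived from local optimality.
Letting $\lambda$ grow with $T$, as in \eqref{eqn:par_mat}, is an idea of Whitehouse et al.~\cite{Whitehouse}.

\section{Performance Analysis}

We write $A\lesssim A'$ for $A\leq CA'$, and $A=\tO(A')$ for $A\leq CL^{C}A'$.
Constants may depend on $f$, $k$, $\calX$, $B$, $\sigma_n$, the fixed $\lambda$ in \eqref{eqn:par_se}, and the numbers $p$ and $\Lambda$ introduced below.
They do not depend on $T$, $N$, $\epsilon$, the round, or the local method.
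Throughout, $T$ is at least a sufficiently large constant.

\subsection{Main Theorems}

We first state the theorems and discuss their meaning.
The first one does not use random initial points.

\begin{theorem}
\label{thm:first}
In any run, the following hold with probability at least $1-1/T$.
\begin{enumerate}
\item[(i)] If $f$ is Morse and $\bc_t$ is a critical point nearest to $\bx_t$, then
\[
\sum_{t=1}^T\Big(\big(f(\bx_t)-f(\bc_t)\big)^2+\|\bx_t-\bc_t\|_2^4\Big)=\tO(1).
\]
\item[(ii)] For the SE kernel and any $f$, we have $\frac1T\sum_{t=1}^TG(\bx_t)=\tO(T^{-1/4})$.
\end{enumerate}
\end{theorem}

A Morse function has finitely many critical points (Lemma~\ref{lem:morse}), and its maximizers are among them.
Let $\Delta$ be the smallest positive regret of a critical point, and put
\begin{equation}
\beta_f=\vol\{\bx\in\calX:r(\bx)<\Delta\}>0.
\end{equation}

\begin{theorem}
\label{thm:second}
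Let $f$ be Morse, fix $p\in(0,\beta_f)$, and let $\bx_t=\bx_{t,m}$.
For all $N\geq1$ and $\epsilon>0$,
\begin{equation}
\frac1T\sum_{t=1}^T\bbP(r_{t,m}\geq\epsilon)\leq(1-p)^N+\frac{\tO(1)}{\epsilon^2T},
\label{eqn:second}
\end{equation}
and $\bbE[R_T]\leq2BT(1-p)^N+\tO(\sqrt T)$.
In a paired run, we also have
\begin{equation}
\frac1T\sum_{t=1}^T\bbP\big(|r_{t,g}-r_{t,m}|\geq\epsilon\big)\leq(1-p)^N+\frac{\tO(1)}{\epsilon^2T}.
\label{eqn:second_paired}
\end{equation}
For GP-UCB and each fixed $t\leq T$, we have $r_{t,m}=\tO(\sigma_t(\bx_{t,m}))$ with probability at least $1-(1-p)^N-1/T$.
\end{theorem}

The next theorem removes the term $(1-p)^N$.
It also needs no nondegeneracy away from the global minimizers.

\begin{theorem}
\label{thm:third}
Let $\bx_t=\bx_{t,m}$.
Suppose that $N\geq C\log T$ for a sufficiently large constant $C$, or that $N\geq1$ and the optimizer is warm-started.
Each of the following holds with probability at least $1-2/T$.
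\begin{enumerate}
\item[(i)] If every global minimizer of $f$ is nondegenerate, then
\[
\sum_{t=1}^Tr_{t,m}^2=\tO(1),\qquad\text{and hence}\qquad R_T=\tO(\sqrt T).
\]
\item[(ii)] For the SE kernel and any $f$, we have $R_T=\tO(T^{3/4})$.
\end{enumerate}
\end{theorem}

In contrast with \eqref{eqn:kc}, the bound \eqref{eqn:second_paired} involves no property of the acquisition landscape.
It remains informative when $\beta_g=0$, and for $\epsilon$ down to $T^{-1/2}$ times a power of $\log T$.
In return, it is an average over rounds and assumes more about $f$ than Lipschitz continuity.

Compared with \eqref{eqn:klc}, Theorem~\ref{thm:third}(i) replaces $t$ random points per round by one random point, a warm start, and one local search.
It lowers the exponent of $T$ to $1/2$ for all $d$ and all $\nu>2$.
Part (ii) lowers the exponent for $d\geq5$ without any nondegeneracy.
Our constants depend on $f$, while those of \eqref{eqn:klc} are uniform over $\|f\|\leq B$.
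However, Section~\ref{sec:lower} shows that even for a fixed $f$ as in (i), the solver of~\cite{KimLiuChen} cannot attain $\tO(\sqrt T)$ when $d\geq5$.

\subsection{Lemmas}

We prove that the gradient of $f$ at a query is controlled by the norm of a test function (Lemmas~\ref{lem:reduction} and~\ref{lem:gradient}), and then construct test functions of small norm (Lemmas~\ref{lem:norm} to~\ref{lem:close}).

From here on, the indices $i$ and $j$ enumerate the queries, of which there are at most two per round.
If query $i$ is made in round $t$, we put $s_i=\sigma_t(\bx_i)$.
For a set $I$ of queries with kernel matrix $\bK_I$, let $\Gamma(I)=\log\det(\bI+\bK_I/\lambda)$.
Let $I_n$ be the set of queries of the first $n$ rounds, and let $\Gamma_n=\Gamma(I_n)$.

Write $k_{\bx}=k(\cdot,\bx)$ and $V_t=\mathrm{Id}+\lambda^{-1}\sum_{i\in I_{t-1}}k_{\bx_i}\otimes k_{\bx_i}$.
For $h\in\calH$ define
\[
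\|h\|_t^2=\langle h,V_th\rangle=\|h\|^2+\lambda^{-1}\sum_{i\in I_{t-1}}h(\bx_i)^2.
\]
The Woodbury identity gives $\sigma_t(\bx)=\|V_t^{-1/2}k_{\bx}\|$.
Therefore
\begin{equation}
|h(\bx)|\leq\|h\|_t\,\sigma_t(\bx)\quad\text{and}\quad(1+2T/\lambda)^{-1/2}\leq\sigma_t(\bx)\leq1,
\label{eqn:cs}
\end{equation}
where the lower bound comes from $h=k_{\bx}$.
The spectral measure of $k$ has a finite fourth moment.
Hence $\bx\mapsto k_{\bx}$ is a $C^2$ map into $\calH$, and $\|\partial_{\bu}^2k_{\bx}\|\leq\kappa$ for a constant $\kappa$ and all unit vectors $\bu$.
In particular $f$, $\mu_t$, $\sigma_t$, and $a_t$ are $C^2$ on $\bbR^d$.

We use the standard confidence ellipsoid that follows from the self-normalized inequality of Abbasi-Yadkori~\cite{Abbasi}; see also~\cite[Theorem~1]{Whitehouse}.
It states that there is an event $\calE$, of probability at least $1-1/T$, on which
\begin{equation}
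\|f-\mu_t\|_t\leq B+\sigma_n\sqrt{(\Gamma_{t-1}+2L)/\lambda}\quad\text{for all }t.
\label{eqn:conf}
\end{equation}
Round $t$ is \emph{valid} if $\|f-\mu_t\|_t\leq b$.
In a valid round $|f-\mu_t|\leq b\sigma_t$ everywhere.
For the SE kernel, all $T$ rounds are valid on $\calE$.
For the Mat\'ern kernel we prove this by induction in Lemma~\ref{lem:close}.

The first lemma treats the two acquisition functions together.
The view of EI as GP-UCB with a data-dependent coefficient is known; see, e.g.,~\cite{Doumont}.
The comparison with the incumbent follows~\cite{WangFreitas}, and the telescoping step is in the spirit of~\cite{Bull}.
Put
\[
\ba=4b\big(1+\sqrt{\log(1+2T/\lambda)}\big).
\]
Then $\ba=\tO(1)$ for both kernels, and $\ba\lesssim\sqrt L$ for the Mat\'ern kernel.

\begin{lemma}
\label{lem:reduction}
Suppose that the first $n$ rounds are valid.
The queries in $I_n$ can be divided into \emph{regular} and \emph{exceptional} ones, and given widths $v_i\geq s_i$, with the following properties, where $t$ is the round of query $i$.
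\begin{enumerate}
\item[(a)] If $i$ is regular, then $v_i=s_i$.
Moreover, for some $\alpha\in[b,\ba]$, the function $U=-\mu_t+\alpha\sigma_t$ satisfies $|\partial_{\bu}U(\bx_i)|\leq\sqrt{s_i}$ and $\partial_{\bu}^2U(\bx_i)\leq1$ for all unit $\bu\in F(\bx_i)$.
\item[(b)] The widths of the exceptional queries sum to at most $12$.
\item[(c)] If $\bx'\in\calX$ and $a_t(\bx')\leq a_t(\bx_i)$, then $f(\bx_i)\leq f(\bx')+2\ba v_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\alpha\in[b,\ba]$ and $U(\bx')\leq U(\bx_i)$, validity gives
\begin{equation}
f(\bx_i)\leq-U(\bx_i)+(\alpha+b)s_i\leq-U(\bx')+2\ba s_i\leq f(\bx')+2\ba s_i.
\label{eqn:optimism}
\end{equation}
For GP-UCB we declare all queries regular and take $\alpha=b$, which proves the lemma.

For EI let $z=z_t(\bx_i)$, and call $i$ regular if $z\leq1$.
The queries of round $1$ have $z=0$.
For a regular query put $\alpha=4b\,\phi(z)/\Phi(z)$.
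The ratio $\phi/\Phi$ is decreasing, exceeds $1/4$ at $1$, and is at most $1+|z|$ at any $z\leq0$.
Thus $\alpha\geq b$, and $\alpha\leq4b$ if $z\geq0$.
If $z<0$, then by Definition~\ref{def:local} and \eqref{eqn:cs},
\[
4b\,\phi(z)\geq4bs_i\big(z\Phi(z)+\phi(z)\big)=a_t(\bx_i)\geq a_t(\bx_t^\ddagger)\geq\frac{4b\,\phi(0)}{\sqrt{1+2T/\lambda}}.
\]
So $z^2\leq\log(1+2T/\lambda)$, and again $\alpha\leq\ba$.
Restricting the expectation in EI to $\{Z\leq z\}$ gives
\[
a_t(\bx')\geq\Phi(z)\big(\xi_t+U(\bx')\big)\quad\text{for all }\bx'\in\bbR^d,
\]
with equality at $\bx_i$.
Hence $\partial_{\bu}a_t=\Phi(z)\partial_{\bu}U$ and $\partial_{\bu}^2a_t\geq\Phi(z)\partial_{\bu}^2U$ at $\bx_i$, and \eqref{eqn:local} gives (a).
Also $a_t(\bx')\leq a_t(\bx_i)$ implies $U(\bx')\leq U(\bx_i)$, so \eqref{eqn:optimism} gives (c) for regular queries.

For an exceptional query put $v_i=(\xi_t-\mu_t(\bx_i))/b>4s_i$.
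For every query $j$ let $P_j=f(\bx_j)+bs_j\in[-b,2b]$.
If $j\in I_{t-1}$, then $\sigma_t(\bx_j)\leq s_j$, so $\xi_t\leq\mu_t(\bx_j)\leq P_j$.
Consequently
\begin{equation}
P_i\leq\mu_t(\bx_i)+2bs_i\leq\xi_t-bv_i/2\leq\min_{j\in I_{t-1}}P_j-bv_i/2.
\label{eqn:drop}
\end{equation}
The running minimum of the $P_j$ falls by at most $3b$ in total, and a round has at most two queries.
This proves (b).

Finally, $a_t(\bx_i)\leq bv_i+4bs_i\phi(0)\leq2bv_i$.
Restricting the expectation to $\{Z\leq-1/4\}$, which has probability above $1/3$, gives $a_t(\bx')\geq(\xi_t-f(\bx'))/3$.
By \eqref{eqn:drop}, $f(\bx_i)\leq\xi_t$.
Thus $a_t(\bx')\leq a_t(\bx_i)$ implies $f(\bx_i)\leq f(\bx')+6bv_i$, which gives (c).
\qed
\end{proof}

The next lemma is the central step, and it is where the second-order condition is used.

\begin{lemma}[Gradient at a local optimizer]
\label{lem:gradient}
Let $\bx$ be a regular query of a valid round $t$.
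Put $s=\sigma_t(\bx)$ and $c_0=\sqrt{1+3\kappa}$.
Every $h\in\calH$ with $h(\bx)>0$ satisfies
\begin{equation}
G(\bx)\leq2c_0\ba\sqrt s+\frac{2\ba s}{h(\bx)}\Big(\|\nabla_{\calX}h(\bx)\|_2+c_0\|h\|_t\sqrt s\Big).
\label{eqn:grad}
\end{equation}
If $h(\bx)=1$ and $\nabla h(\bx)=0$, then
\begin{equation}
G(\bx)\leq4c_0\ba\,\|h\|_t\,s^{3/2}.
\label{eqn:grad_flat}
\end{equation}
\end{lemma}

\begin{proof}
We may assume $G(\bx)>0$.
Primes denote derivatives at $\bx$ in the direction $\nabla_{\calX}f(\bx)/G(\bx)$, so that $f'=G(\bx)$.
Let $\psi(\bx)=V_t^{-1/2}k_{\bx}$ and $e=\psi(\bx)/s$.
Let $\psi_\perp=\psi'-\langle e,\psi'\rangle e$.
Differentiating $\sigma_t=\|\psi\|$ twice gives
\[
\sigma_t'=\langle e,\psi'\rangle\quad\text{and}\quad\sigma_t''=\langle e,\psi''\rangle+\|\psi_\perp\|^2/s.
\]
Take $\alpha$ from Lemma~\ref{lem:reduction}(a).
We have $\|\psi''\|\leq\kappa$ and $|\mu_t''|\leq\kappa\|\mu_t\|\leq\kappa(B+b)\leq2\kappa\alpha$.
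The condition $-\mu_t''+\alpha\sigma_t''\leq1$ therefore gives $\alpha\|\psi_\perp\|^2/s\leq1+3\kappa\alpha$.
Since $\alpha\geq1$, we obtain $\|\psi_\perp\|\leq c_0\sqrt s$.
It follows that every $g\in\calH$ satisfies
\begin{equation}
\Big|g'-g(\bx)\frac{\sigma_t'}{s}\Big|=\big|\langle V_t^{1/2}g,\psi_\perp\rangle\big|\leq c_0\|g\|_t\sqrt s.
\label{eqn:key}
\end{equation}

With $g=f-\mu_t$, this gives $|f'-\mu_t'|\leq b|\sigma_t'|+c_0b\sqrt s$.
The first-order condition gives $|\mu_t'|\leq\alpha|\sigma_t'|+\sqrt s$.
Hence
\[
G(\bx)\leq2c_0\ba\sqrt s+2\ba|\sigma_t'|.
\]
With $g=h$, \eqref{eqn:key} gives $|\sigma_t'|\leq s(|h'|+c_0\|h\|_t\sqrt s)/h(\bx)$, and \eqref{eqn:grad} follows.
If $h(\bx)=1$, then $1\leq\|h\|_ts$ by \eqref{eqn:cs}, which yields \eqref{eqn:grad_flat}.
\qed
\end{proof}

Exceptional queries contribute little to the norm of a test function.

\begin{lemma}
\label{lem:norm}
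Suppose that the first $n$ rounds are valid, and let $h\in\calH$ satisfy $|h|\leq1$ on $\calX$.
Then
\[
\|h\|_{n+1}^2\lesssim1+\|h\|^2+\lambda^{-1}\sum_{i\in I_n\ \mathrm{regular}}h(\bx_i)^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eqn:cs}, $h(\bx_i)^2\leq|h(\bx_i)|\leq\|h\|_{n+1}s_i$.
By Lemma~\ref{lem:reduction}(b), the exceptional queries contribute at most $12\|h\|_{n+1}/\lambda\leq\frac12\|h\|_{n+1}^2+72/\lambda^2$ to $\|h\|_{n+1}^2$.
Rearranging proves the claim.
\qed
\end{proof}

The next two lemmas are variants of standard information-gain estimates~\cite{Srinivas,Janz,Vakili}.

\begin{lemma}
\label{lem:sum}
Every set $I$ of queries satisfies $\sum_{i\in I}s_i^2\leq(\lambda+2)\Gamma(I)$.
Moreover, $\Gamma_n\leq\lambda^{-1}\sum_{i\in I_n}s_i^2$.
\end{lemma}

\begin{proof}
Let $\Sigma_t$ be the posterior covariance matrix of the round-$t$ queries in $I$, given only the queries in $I$ from earlier rounds.
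Taking Schur complements gives $\Gamma(I)=\sum_t\log\det(\bI+\Sigma_t/\lambda)$.
The diagonal entry of $\Sigma_t$ for query $i$ lies in $[s_i^2,1]$, and it equals $s_i^2$ when $I=I_n$.
Since $\tr\Sigma_t\leq2$, both claims follow from
\[
\frac{\tr\Sigma_t}{\lambda+2}\leq\log\Big(1+\frac{\tr\Sigma_t}{\lambda}\Big)\leq\log\det\Big(\bI+\frac{\Sigma_t}{\lambda}\Big)\leq\frac{\tr\Sigma_t}{\lambda}.
\]
\qed
\end{proof}

\begin{lemma}
\label{lem:count}
For the Mat\'ern kernel there are constants $c_1\in(0,1]$ and $C$ with the following property.
If $s\in(0,1]$ and $I$ is a set of queries in a ball of radius $c_1s^{1/\nu}$, then
\begin{equation}
\sum_{i\in I}s_i^2\leq C\lambda\log(1+|I|/\lambda)+|I|s^2/2.
\label{eqn:ball}
\end{equation}
If also $s_i\geq s$ for all $i\in I$, then
\begin{equation}
\sum_{i\in I}s_i^2\lesssim\lambda L\quad\text{and}\quad|I|\lesssim\lambda s^{-2}\log(\mathrm e/s).
\label{eqn:ball_count}
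\end{equation}
The total number of queries with $s_i\geq s$ is $\lesssim\lambda Ls^{-2-d/\nu}$.
\end{lemma}

\begin{proof}
The spectral measure $Q$ of $k$ has density $\lesssim\|\bom\|_2^{-2\nu-d}$.
The matrix $\bK_I$ is the Gram matrix of the functions $\bom\mapsto\exp(\mathrm i\,\bom^\top\bx_i)$ in $L^2(Q)$, regarded as a real Hilbert space.
Let the ball have radius $\rho$.
Approximate $\exp(\mathrm i\,\bom^\top\bx)$ by zero if $\|\bom\|_2>1/\rho$, and otherwise by its Taylor polynomial in $\bx$ of degree $\lfloor\nu\rfloor$ at the center.
These approximations lie in a subspace of dimension at most $J=(\lfloor\nu\rfloor+1)^d$.
Their squared error is at most
\[
\int\min\{1,\rho\|\bom\|_2\}^{2\lfloor\nu\rfloor+2}\,\mathrm dQ(\bom)\lesssim\rho^{2\nu}.
\]
Projecting onto this subspace and its complement splits $\bK_I$ into positive semidefinite matrices $\bK'$ and $\bK''$.
Here $\bK'$ has rank at most $J$ and trace at most $|I|$, and $\tr\bK''\lesssim|I|\rho^{2\nu}$.
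Thus
\[
\Gamma(I)\leq\log\det(\bI+\bK'/\lambda)+\tr\bK''/\lambda\leq J\log(1+|I|/\lambda)+C'|I|\rho^{2\nu}/\lambda.
\]
Lemma~\ref{lem:sum} and $\lambda\geq1$ give \eqref{eqn:ball} when $c_1$ is small enough.

If all $s_i\geq s$, the last term of \eqref{eqn:ball} is at most half of the left-hand side.
This gives the first bound in \eqref{eqn:ball_count}.
It also gives $\zeta s^2\leq2C\log(1+\zeta)$ for $\zeta=|I|/\lambda$.
Using $\log(1+\zeta)\leq\sqrt\zeta$ we get $\zeta\lesssim s^{-4}$, and substituting this into the logarithm gives the second bound.
For the last claim, cover $\calX$ by $\lesssim s^{-d/\nu}$ balls and use the first bound in each.
\qed
\end{proof}

For the rest of this subsection, fix a level $\Lambda>0$ such that every critical point in
\[
\calW=\{\bx\in\calX:r(\bx)\leq\Lambda\}
\]
is nondegenerate.
Let $\calC$ be the set of these critical points; it contains $\bx^\dagger$.
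Let $\bc(\bx)$ be a point of $\calC$ nearest to $\bx$, and put $D(\bx)=\|\bx-\bc(\bx)\|_2$.
Let $m_n$ be the number of queries $i\in I_n$ with $r(\bx_i)>\Lambda/2$.

\begin{lemma}
\label{lem:morse}
The set of all critical points is compact, nondegenerate critical points are isolated in it, and $\calC$ is finite.
There is $h_*\in\calH$, independent of $T$, such that $0\leq h_*\leq1$ on $\calX$ and, on $\calW$,
\begin{equation}
D^2\lesssim h_*\lesssim G^2,\qquad\|\nabla_{\calX}h_*\|_2\lesssim G,\qquad|f-f\circ\bc|\lesssim h_*.
\label{eqn:hstar}
\end{equation}
\end{lemma}

\begin{proof}
A coordinate that is free at a point is free at all nearby points.
Hence $G$ is lower semicontinuous, and its zero set is compact.

Let $\bc$ be a nondegenerate critical point, and define
\[
q_{\bc}(\bx)=\sum_{l\text{ free at }\bc}(x_l-c_l)^2+\sum_{l\text{ not free at }\bc}|x_l-c_l|.
\]
On $\calX$ the differences in the second sum have fixed signs, so we may regard $q_{\bc}$ as a polynomial.
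For $\bx\in\calX$ near $\bc$ we have $\|\bx-\bc\|_2^2\leq q_{\bc}(\bx)$, and Taylor's formula gives $|f(\bx)-f(\bc)|\lesssim q_{\bc}(\bx)$.
There are two cases for such $\bx$.
If $F(\bx)=F(\bc)$, then $q_{\bc}(\bx)=\|\bx-\bc\|_2^2$ and $\|\nabla_{\calX}q_{\bc}(\bx)\|_2=2\|\bx-\bc\|_2$, while $G(\bx)\gtrsim\|\bx-\bc\|_2$ because the Hessian is nonsingular.
Otherwise some coordinate $l$ is free at $\bx$ but not at $\bc$, and $G(\bx)\geq|\partial_lf(\bx)|\gtrsim1$.
In both cases $q_{\bc}\lesssim G^2$ and $\|\nabla_{\calX}q_{\bc}\|_2\lesssim G$.
In particular $\bc$ is isolated, so the compact set $\calC$ is finite.

Let $h_*$ be a small positive multiple of $\exp(-\|\bx\|_2^2/(2\ell^2))\prod_{\bc\in\calC}q_{\bc}(\bx)$, where $\ell$ is the lengthscale.
For the SE kernel, $h_*$ is a finite linear combination of derivatives of $k_{\bx}$ at $\bx=0$, so $h_*\in\calH$.
For the Mat\'ern kernel, $\calH$ is the Sobolev space of order $\nu+d/2$, which contains every Schwartz function.
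Near $\bc\in\calC$, the function $h_*$ is $q_{\bc}$ times a smooth positive function.
Since $G$ is bounded, \eqref{eqn:hstar} holds there.
On the rest of $\calW$, both $h_*$ and $G$ are bounded away from zero by compactness, and all the quantities in \eqref{eqn:hstar} are bounded.
\qed
\end{proof}

Lemma~\ref{lem:gradient} bounds the values of $h_*$ at the queries in terms of its norm, and the norm is in turn made up of these values.
The resulting inequality can be solved.

\begin{lemma}
\label{lem:self}
If all $T$ rounds are valid, then
\[
\|h_*\|_{T+1}^2\lesssim1+m_T/\lambda+\ba^4(\Gamma_T+\Gamma_T^3).
\]
\end{lemma}

\begin{proof}
Put $S=\|h_*\|_{T+1}^2$.
Consider a regular query $\bx_i\in\calW$, and write $h_i=h_*(\bx_i)$ and $G_i=G(\bx_i)$.
Let $C_1$ be a constant with $\|\nabla_{\calX}h_*\|_2\leq C_1G$ on $\calW$.
Suppose that $h_i>4C_1\ba s_i$.
Then the term of \eqref{eqn:grad} that contains $\nabla_{\calX}h_*$ is at most $G_i/2$, so
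\[
\sqrt{h_i}\lesssim G_i\leq4c_0\ba\Big(\sqrt{s_i}+\frac{\sqrt S\,s_i^{3/2}}{h_i}\Big).
\]
According to which term is larger, $h_i\lesssim\ba^2s_i$ or $h_i^3\lesssim\ba^2Ss_i^3$.
Thus every regular query in $\calW$ satisfies
\[
h_i\lesssim\big(\ba^2+\ba^{2/3}S^{1/3}\big)s_i.
\]
At most $m_T$ queries lie outside $\calW$.
Lemmas~\ref{lem:norm} and~\ref{lem:sum} now give
\[
S\lesssim1+m_T/\lambda+\big(\ba^4+\ba^{4/3}S^{2/3}\big)\Gamma_T.
\]
Young's inequality absorbs the term containing $S^{2/3}$, at the cost of a constant times $\ba^4\Gamma_T^3$.
\qed
\end{proof}

For the SE kernel, $\Gamma_T\leq\bar\Gamma=\tO(1)$.
For the Mat\'ern kernel, $\bar\Gamma$ is polynomial in $T$, so we have to bound the information gain of the actual queries.

\begin{lemma}
\label{lem:gain}
For the Mat\'ern kernel, if the first $n\leq T$ rounds are valid, then $\Gamma_n\lesssim L^{2+d/2}+m_n/\lambda$.
\end{lemma}

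\begin{proof}
\emph{Step 1: regular queries far from $\calC$ have large variance.}
Define
\[
\eta(\bx)=\min\{1,\ D(\bx),\ \dist(\bx,\calX\setminus\calW)\},
\]
where the distance to the empty set is infinite.
This function is $1$-Lipschitz and vanishes on $\calX\setminus\calW$.
By \eqref{eqn:hstar}, $\eta\lesssim G$ on $\calX$.
Let $A$ be the maximum of $\eta(\bx_j)/s_j^{1/\nu}$ over the regular queries in $I_n$.
We claim that $A\lesssim\ba$.

We may assume $A\geq1$.
Let $i$ attain the maximum, and put $s=s_i$ and $\rho=c_1s^{1/\nu}/2$.
Then $\rho\leq\eta(\bx_i)/2$.
A regular query $j\in I_n$ within distance $\rho$ of $\bx_i$ therefore has $\eta(\bx_j)\geq\eta(\bx_i)/2$.
By maximality, $s_j\geq2^{-\nu}s$.
Applying \eqref{eqn:ball_count} with $2^{-\nu}s$ in place of $s$ shows that there are $\lesssim\lambda s^{-2}\log(\mathrm e/s)$ such queries.

Fix a smooth function $\chi$ supported in the unit ball, with $0\leq\chi\leq1$ and $\chi(0)=1$.
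Put $h=\chi((\cdot-\bx_i)/\rho)$.
Then $h(\bx_i)=1$ and $\nabla h(\bx_i)=0$.
Scaling in the Sobolev norm of order $\nu+d/2$ gives $\|h\|^2\lesssim\rho^{-2\nu}\lesssim s^{-2}$.
By Lemma~\ref{lem:norm}, $\|h\|_{n+1}^2\lesssim s^{-2}\log(\mathrm e/s)$.
Now \eqref{eqn:grad_flat} gives $\eta(\bx_i)^2\lesssim\ba^2s\log(\mathrm e/s)$.
Since $\nu>2$,
\[
A^2\lesssim\ba^2s^{1-2/\nu}\log(\mathrm e/s)\lesssim\ba^2,
\]
which proves the claim.

The function $f$ is Lipschitz, so $\eta(\bx)\gtrsim D(\bx)$ whenever $r(\bx)\leq\Lambda/2$.
Hence, for a constant $c_2>0$, every regular query $j\in I_n$ with $r(\bx_j)\leq\Lambda/2$ satisfies
\begin{equation}
s_j^{1/\nu}\geq c_2D(\bx_j)/\sqrt L.
\label{eqn:far}
\end{equation}

\emph{Step 2: summation over shells.}
Among the queries covered by \eqref{eqn:far}, consider those with $\varrho<D(\bx_j)\leq2\varrho$, where $\varrho\in\{1/T,2/T,4/T,\ldots\}$.
There are $\lesssim L$ nonempty shells.
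In such a shell $s_j\geq(c_2\varrho/\sqrt L)^\nu$.
Because $\calC$ is finite, the shell is covered by $\lesssim L^{d/2}$ balls of radius $c_1c_2\varrho/\sqrt L$.
By \eqref{eqn:ball_count}, each ball contributes $\lesssim\lambda L$ to $\sum_js_j^2$.
All shells together contribute $\lesssim\lambda L^{2+d/2}$.

The set $\{D\leq1/T\}$ is covered by $\lesssim1$ balls of radius $c_1/T$.
By \eqref{eqn:ball} with $s=T^{-\nu}$, its queries contribute $\lesssim\lambda L$.
Exceptional queries contribute at most $12$, and queries with $r>\Lambda/2$ contribute at most $m_n$.
The second part of Lemma~\ref{lem:sum} completes the proof.
\qed
\end{proof}

\begin{lemma}
\label{lem:close}
Consider an outcome in $\calE$ with the following property: whenever the first $n\leq T$ rounds are valid,
\begin{equation}
m_n=\tO(1)\ \text{ (SE)},\qquad m_n\lesssim\lambda L^{d+5}\ \text{ (Mat\'ern)}.
\label{eqn:few}
\end{equation}
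Then all $T$ rounds are valid, and
\begin{equation}
\sum_{i\in I_T}v_i^2=\tO(1),\qquad\|h_*\|_{T+1}=\tO(1),\qquad\sum_{i\in I_T}h_*(\bx_i)^2=\tO(1).
\label{eqn:closed}
\end{equation}
\end{lemma}

\begin{proof}
For the SE kernel, all rounds are valid and $\Gamma_T=\tO(1)$.
For the Mat\'ern kernel, round $1$ is valid because $\mu_1=0$.
If the first $n$ rounds are valid, Lemma~\ref{lem:gain} and \eqref{eqn:few} give $\Gamma_n\leq CL^{d+5}$, with $C$ independent of $n$ and $T$.
For large $T$ we have $\sigma_n^2(CL^{d+5}+2L)\leq\lambda$, so round $n+1$ is valid by \eqref{eqn:conf}.
By induction all rounds are valid, and again $\Gamma_T=\tO(1)$.

The first bound in \eqref{eqn:closed} follows from Lemma~\ref{lem:sum} and Lemma~\ref{lem:reduction}(b).
The second follows from Lemma~\ref{lem:self}.
The last sum is at most $\lambda\|h_*\|_{T+1}^2$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:first}}

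\begin{proof}
We work on $\calE$.
For (i), take $\Lambda=4B$.
Then $\calW=\calX$ and $m_n=0$ for all $n$, so Lemma~\ref{lem:close} applies.
By \eqref{eqn:hstar}, the $t$-th summand in (i) is $\lesssim h_*(\bx_t)^2$, and \eqref{eqn:closed} gives the claim.

For (ii), all rounds are valid.
By \eqref{eqn:cs} and Lemma~\ref{lem:reduction}(b), there are $\lesssim\sqrt T$ exceptional queries, and each has $G\lesssim1$.
At a regular query, apply \eqref{eqn:grad_flat} with $h=k_{\bx_i}$.
Since $\|h\|_t^2\leq1+2T/\lambda$, we get $G(\bx_i)\lesssim\ba\sqrt T\,s_i^{3/2}$.
H\"older's inequality and Lemma~\ref{lem:sum} give
\begin{equation}
\sum_{i\in I_T}G(\bx_i)\lesssim\sqrt T+\ba\,T^{3/4}\Big(\sum_{i\in I_T}s_i^2\Big)^{3/4}=\tO(T^{3/4}).
\label{eqn:sum_grad}
\end{equation}
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}}

\begin{proof}
Take $\Lambda=4B$ again, so that on $\calE$ all rounds are valid and \eqref{eqn:closed} holds.
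Choose $\Delta'<\Delta$ with $\vol\{r\leq\Delta'\}\geq p$.
Call a round \emph{successful} if one of its random initial points has regret at most $\Delta'$.
Each round is unsuccessful with probability at most $(1-p)^N$.

Work on $\calE$, and let $\bx_i=\bx_{t,m}$ be the query of a successful round.
Put $\bc=\bc(\bx_i)$.
By Lemma~\ref{lem:reduction}(c) and \eqref{eqn:hstar},
\[
r(\bx_i)\leq\Delta'+2\ba v_i\quad\text{and}\quad|r(\bx_i)-r(\bc)|\lesssim h_*(\bx_i).
\]
If $r(\bc)=0$, then $r(\bx_i)\lesssim h_*(\bx_i)$.
Otherwise $r(\bc)\geq\Delta$, so $\ba v_i+h_*(\bx_i)\gtrsim\Delta-\Delta'$, while $r(\bx_i)\leq2B$.
In both cases
\begin{equation}
r_{t,m}\lesssim\ba v_i+h_*(\bx_i).
\label{eqn:round}
\end{equation}
By \eqref{eqn:closed}, the sum of $r_{t,m}^2$ over the successful rounds is $\tO(1)$.
So at most $\tO(1)/\epsilon^2$ of these rounds have $r_{t,m}\geq\epsilon$, and their total regret is $\tO(\sqrt T)$.

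The unsuccessful rounds and the complement of $\calE$ account for at most $T(1-p)^N+1$ rounds in expectation.
This proves the bound on $\bbE[R_T]$.
It also proves \eqref{eqn:second}, since we may assume $\epsilon\leq2B$, and then $1\lesssim\epsilon^{-2}$.

In a paired run, let $\bx_j=\bx_{t,g}$.
Lemma~\ref{lem:reduction}(c) with $\bx'=\bx^\dagger$ gives $r_{t,g}\leq2\ba v_j$.
Thus $\sum_tr_{t,g}^2=\tO(1)$ on $\calE$.
Since $|r_{t,g}-r_{t,m}|\leq\max\{r_{t,g},r_{t,m}\}$, the same count gives \eqref{eqn:second_paired}.

For GP-UCB we have $v_i=s_i$, and $h_*(\bx_i)\leq\|h_*\|_{T+1}s_i$ by \eqref{eqn:cs}.
The claim for a fixed round now follows from \eqref{eqn:round} and \eqref{eqn:closed}.
\qed
\end{proof}

\subsection{On Theorem~\ref{thm:third}}

We need one more lemma, which shows that a warm start carries the benefit of a good initial point through the following rounds.
It holds for any fixed $\Lambda>0$, with $m_n$ defined as before, and does not use nondegeneracy.

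\begin{lemma}
\label{lem:window}
Let $p=\vol\{r\leq\Lambda/4\}>0$.
Suppose that $N\geq2L/p$, or that $N\geq1$ and the optimizer is warm-started.
With probability at least $1-1/T$, the bound \eqref{eqn:few} holds whenever the first $n\leq T$ rounds are valid.
\end{lemma}

\begin{proof}
Put $w=\lceil2L/(pN)\rceil\lesssim L$.
Either $w=1$ or the optimizer is warm-started.
We have $(1-p)^{Nw}\leq T^{-2}$.
So with probability at least $1-1/T$, every block of $w$ consecutive rounds contains an initial point with regret at most $\Lambda/4$.
Assume this event, and assume that the first $n$ rounds are valid.

Put $\theta=\Lambda/(8\ba w)$, and call a round \emph{wide} if one of its queries has $v_i>\theta$.
Let $w\leq t\leq n$, and suppose that none of the rounds $t-w+1,\ldots,t$ is wide.
Apply Lemma~\ref{lem:reduction}(c) first to the good initial point in this block, and then to the warm start in each later round of the block.
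This gives $r_{t,m}\leq\Lambda/4+2\ba\theta w=\Lambda/2$.
In a paired run we also have $r_{t,g}\leq2\ba\theta\leq\Lambda/2$.
Each wide round belongs to at most $w$ blocks, so by Lemma~\ref{lem:reduction}(b),
\[
m_n\leq2w\big(1+\#\{i\in I_n:v_i>\theta\}\big)\leq2w\big(1+12/\theta+\#\{i\in I_n:s_i>\theta\}\big).
\]
For the SE kernel, the last count is at most $(\lambda+2)\bar\Gamma/\theta^2=\tO(1)$ by Lemma~\ref{lem:sum}.
For the Mat\'ern kernel, $\theta\gtrsim L^{-3/2}$, and Lemma~\ref{lem:count} gives $m_n\lesssim\lambda L^{5+3d/(2\nu)}\leq\lambda L^{d+5}$.
\qed
\end{proof}

We can now prove Theorem~\ref{thm:third}.

\begin{proof}
In each part we choose a level $\Lambda$ and work on the intersection of $\calE$ with the event of Lemma~\ref{lem:window}.
This intersection has probability at least $1-2/T$.

(i) As shown in the proof of Lemma~\ref{lem:morse}, the critical points form a compact set in which the nondegenerate ones are isolated.
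Removing the global minimizers therefore leaves a compact set on which $r>0$.
Choose $\Lambda>0$ below the minimum of $r$ on this set.
Then $\calC$ is the set of global minimizers, and \eqref{eqn:hstar} gives $r\lesssim h_*$ on $\calW$.
By Lemmas~\ref{lem:window} and~\ref{lem:close},
\[
\sum_{t=1}^Tr_{t,m}^2\lesssim\sum_{i\in I_T}h_*(\bx_i)^2+m_T=\tO(1).
\]
The Cauchy--Schwarz inequality gives $R_T=\tO(\sqrt T)$.

(ii) Every function in the Hilbert space of the SE kernel is real analytic~\cite{Steinwart}.
The {\L}ojasiewicz gradient inequality~\cite{Lojasiewicz} states that if $g$ is real analytic near $\bc$, then $|g(\bx)-g(\bc)|^{\tau}\leq C\|\nabla g(\bx)\|_2$ near $\bc$, for some $\tau\in(0,1)$ and $C$.
Apply it at a global minimizer $\bc$ to the restriction of $f$ to the affine hull of each closed face of $\calX$ that contains $\bc$, including $\calX$ itself.
Every point of $\calX$ near $\bc$ lies in the relative interior of one of these faces.
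Thus $r\lesssim G$ near $\bc$.
The set of global minimizers is compact, so $r\lesssim G$ on $\{r\leq\Lambda\}$ for some $\Lambda>0$.
By \eqref{eqn:sum_grad} and Lemma~\ref{lem:window}, $R_T\lesssim\sum_iG(\bx_i)+m_T=\tO(T^{3/4})$.
\qed
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Two elementary bounds put Theorem~\ref{thm:third}(i) in context.
The first shows that the local search is responsible for the rate.

\begin{proposition}
Suppose that every global minimizer of $f$ is nondegenerate.
If $\bx_t$ is selected by any rule from $N_t$ uniform random points, then $\bbE[R_T]\gtrsim\sum_{t\leq T}N_t^{-2/d}$.
\end{proposition}

\begin{proof}
At a nondegenerate minimizer, the Hessian in the free coordinates is positive definite and the inward derivatives in the other coordinates are positive.
By Taylor's formula and compactness, $r$ is at least a constant times the squared distance to the finite set of minimizers.
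Hence $\vol\{r\leq\epsilon\}\lesssim\epsilon^{d/2}$.
By a union bound, for a small constant $c>0$, all $N_t$ points have regret above $cN_t^{-2/d}$ with probability at least $1/2$.
\qed
\end{proof}

With $N_t=t$, as in \eqref{eqn:klc}, the expected regret is therefore at least of order $T^{1-2/d}$.
The second bound shows that no strategy, including exact maximization, improves on the order $\sqrt T$.
It uses a standard two-point argument; compare~\cite{Shamir}.

\begin{proposition}
Let the noise be Gaussian with $\sigma_n>0$.
For any strategy with one evaluation per round, which may depend on $T$, there is an $f$ with $\|f\|=1$ and a unique, nondegenerate minimizer such that $\bbE[R_T]\gtrsim\sqrt T$ for infinitely many $T$.
\end{proposition}

\begin{proof}
Let $f_{\bc}=-k_{\bc}$, where $\bc$ ranges over a segment in the interior of $\calX$.
The regret of $\bx$ under $f_{\bc}$ is comparable to $\|\bx-\bc\|_2^2$, uniformly in $\bc$.
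Take $\bc$ and $\bc'$ at distance $\epsilon=T^{-1/4}$.
Then $|f_{\bc}(\bx)-f_{\bc'}(\bx)|\lesssim\epsilon(\|\bx-\bc\|_2+\epsilon)$.
The Kullback--Leibler divergence between the two laws of the run therefore satisfies $\mathrm{KL}\lesssim\epsilon^2\bbE_{\bc}[R_T]+T\epsilon^4$.
It is bounded by a constant if $\bbE_{\bc}[R_T]\leq\sqrt T$.

Let $A$ be the event that at least half of the queries are closer to $\bc'$ than to $\bc$.
We have $R_T\gtrsim T\epsilon^2=\sqrt T$ on $A$ under $f_{\bc}$, and on its complement under $f_{\bc'}$.
The Bretagnolle--Huber inequality gives $\bbP_{\bc}(A)+\bbP_{\bc'}(A^c)\geq\frac12\exp(-\mathrm{KL})$.
Hence $\max\{\bbE_{\bc}[R_T],\bbE_{\bc'}[R_T]\}\geq c_3\sqrt T$ for a constant $c_3>0$.
For every large $T$, the points with $\bbE_{\bc}[R_T]\geq c_3\sqrt T$ thus fill at least a third of the segment.
Some point belongs to infinitely many of these sets.
\qed
\end{proof}

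\section{Conclusion}

We bounded the regret of local optimizers of GP-UCB and scaled EI without assuming that they ever find the global maximum of the acquisition function.
The probability $\beta_g$ in the theorem of Kim and Choi is replaced by a constant of the objective.
With a warm start, one random initial point per round gives the optimal regret order, up to logarithms, for nondegenerate minimizers.

The analysis assumes fixed kernel hyperparameters and a known horizon.
Its constants, its powers of $\log T$, and the required size of $T$ can be large in high dimension.
It does not cover probability of improvement or Mat\'ern kernels with $\nu\leq2$.
We also leave open whether the term $(1-p)^N$ is necessary in the absence of a warm start.

\end{document}
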